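# The Hybrid 2-Coordinate Descent Method Fails on an Open Set of Support Vector Machine Training Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the hybrid 2-coordinate descent method, which Beck used to train support vector machines in place of his convergent but more expensive double-sided method. We ask whether the hybrid method converges, and show that it does not, even for generic data. For every Gaussian kernel and every penalty parameter, there is a nonempty open set of training sets on which it converges to a nonoptimal point. This happens from the standard starting point, with exact Lipschitz constants and exact line search, however ties are broken. We also show that a system of local Lipschitz bounds guarantees convergence for all objectives if and only if the bounds are all equal. Deleting one term from the index selection strategy restores convergence, with a nonasymptotic rate.

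**Keywords** Block descent method · Simplex-type constraints · Support vector machines · Jamming · Generic convergence

## 1 Introduction

When the variables of a problem are coupled by a linear equality, a block descent method must change at least two of them at a time. The best known method of this type is sequential minimal optimization [1], designed for the dual of the support vector machine (SVM) training problem. Its convergence was established by Lin for the maximal violating pair [2, 3], and by Fan, Chen and Lin for a second order selection rule [4]. Rates for both rules were obtained in [5]. In these rules, the bounds on the variables only determine which indices are eligible.

Other rules also measure how far the bounds allow a pair to move. Beck [6] introduced a continuous optimality measure of this kind, and proved convergence of the method that maximizes it over all pairs. Related greedy rules are analyzed in [7, 8]. Since scanning all pairs is expensive, it is common to fix one index cheaply and optimize only the other [4, 9, 10]. The SVM experiments in [6] use such a variant, called *2cd-hybrid*, which compared favorably with the two classical rules. The theorems of [6] do not cover it, and its convergence does not seem to have been examined since.

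Counterexamples for descent methods go back to Wolfe's example of jamming [11] and Powell's example of cycling [12]; see [13] for recent smooth convex examples. For SVM training, Glasmachers and Igel [9] observed that their maximum-gain rule, which reuses an index from the previous iteration, can get stuck. Jarre [10] remarks that several plausible choices of the first index lead to nonoptimal limits. The hybrid method, however, chooses its first index exactly as the convergent rules of [2–4] do. Moreover, a single counterexample leaves open the possibility of convergence for almost all data. An open set of quadratics was recently used to rule out generic superlinear convergence of the Barzilai–Borwein method [14], but there the method still converges. We know of no earlier example in which a rule of this kind misses the optimum on an open set of SVM problems.

In this paper we settle both convergence and generic convergence of the hybrid method. The method is described in Sect. 2, and Sect. 3 contains preliminaries and a counterexample in four variables. In Sect. 4 we characterize the local Lipschitz bounds for which the method always converges. The main result, failure on an open set of Gaussian kernel training sets, is proved in Sect. 5. A convergent modification with the same cost per iteration is given in Sect. 6.

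## 2 Problem Formulation and Setting

We write $\mathbf e_i$ for the $i$-th unit vector and $\mathbf 1$ for the all-ones vector. The problem is

$$\text{(P)}\qquad \min\{f(\mathbf x):\ \mathbf 1^T\mathbf x=c_0,\ l_i\le x_i\le u_i,\ i=1,\dots,n\}.$$

**Assumption 1** *The bounds are finite with $l_i<u_i$, the feasible set is nonempty, and $\nabla f$ is Lipschitz continuous on it with constant $L>0$.*

The *local Lipschitz constant* $L_{ij}$ is the Lipschitz constant of the derivative of $f$ along feasible segments with direction $\mathbf e_i-\mathbf e_j$. The method is given positive upper bounds $\bar L_{ij}=\bar L_{ji}\ge L_{ij}$. We set $d_{ij}=\bar L_{ij}^{1/2}$ and $d_{ii}=0$.

At a feasible point, coordinate $i$ has *mass* $w_i=u_i-x_i$, *room* $x_i-l_i$, and *level* $G_i=-\nabla_if(\mathbf x)$. It is *occupied* if $w_i>0$, and *empty* otherwise. Moving mass $t$ from $j$ to $i$ means replacing $\mathbf x$ by $\mathbf x+t(\mathbf e_j-\mathbf e_i)$. A point is nonstationary exactly when some occupied coordinate is higher than some coordinate with positive room. Define

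$$t(j,i)=\min\Big\{\frac{G_j-G_i}{\bar L_{ij}},\ w_j,\ x_i-l_i\Big\},\tag{1}$$

and call $d_{ij}\,t(j,i)$ the *score* of the move. The move is *free* if the first term in (1) is strictly the smallest. Beck's measure $S_2(\mathbf x)$ is the largest score over all pairs. It is continuous and nonnegative, and it vanishes exactly at stationary points [6, Lemma 4.1].

In this notation, the method of [6, (42)–(43)] reads as follows.

**The Hybrid Method**

**Initialization**: a feasible point $\mathbf x^0$.

**General Step** (while the current point is nonstationary):

(a) Choose an occupied coordinate $j$ of highest level, called the *anchor*.

(b) Choose a *partner* $i\ne j$ maximizing $d_{ij}\,t(j,i)$.

(c) Move mass $t(j,i)$ from $j$ to $i$.

Given training points $\mathbf z_i$ with labels $y_i\in\{\pm1\}$, the change of variables in [6, Sect. 2.1] turns the Gaussian kernel SVM dual into

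$$\min\Big\{\tfrac12\mathbf x^T\mathbf K\mathbf x-\mathbf y^T\mathbf x:\ \mathbf 1^T\mathbf x=0,\ 0\le y_ix_i\le C\Big\},\qquad K_{ij}=e^{-\gamma\|\mathbf z_i-\mathbf z_j\|^2}.\tag{2}$$

## 3 Mathematical Preliminaries

By the descent lemma, a move of mass $t=t(j,i)\geq0$ decreases $f$ by at least

$$t(G_j-G_i)-\tfrac12\bar L_{ij}t^2\ \ge\ \tfrac12t(G_j-G_i)\ \ge\ \tfrac12(d_{ij}t)^2.\tag{3}$$

If $f$ is a convex quadratic with Hessian $\mathbf Q$, then $L_{ij}=Q_{ii}+Q_{jj}-2Q_{ij}$, and the move adds $t\mathbf Q(\mathbf e_i-\mathbf e_j)$ to the levels. With $\bar L_{ij}=L_{ij}$, step (c) is an exact line search. In this case the method depends only on the restriction of $f$ to the constraint hyperplane. It is also invariant under multiplying $f$, or all the variables, by a positive number.

*Example 3.1* Let $\mathbf x\in[-1,0]^4$ and $\mathbf 1^T\mathbf x=-1$, so that $\mathbf w=-\mathbf x$ lies in the unit simplex. The function

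$$f=2w_1^2+2w_2^2-w_1w_2+(w_1+w_2)w_4+\tfrac12w_4^2-w_4$$

is strictly convex there. We use the exact constants, which include $L_{12}=10$, $L_{13}=L_{23}=4$ and $L_{14}=L_{24}=3$.

At $\mathbf w=(4h,h,1-5h,0)$ with $0<h\le1/5$, the levels are $(15h,0,0,5h-1)$. The anchor is 1. The scores of 2 and 4 are at most $15h/\sqrt{10}$ and $4\sqrt3\,h$, and both are below the score $15h/2$ of 3. The next point is therefore $(h/4,h,1-5h/4,0)$. It has the same form, with indices 1 and 2 exchanged and $h$ divided by 4. Hence $\mathbf w\to\mathbf e_3$, where $f=0$, although $f=-1/2$ at $\mathbf w=\mathbf e_4$.

The example relies on three levels being exactly equal at the limit. It therefore says nothing about generic data.

## 4 The Choice of the Local Lipschitz Bounds

The bounds $\bar L_{ij}$ are chosen by the user. The next result identifies the choices that are always safe.

**Theorem 4.1** *Let $n\ge3$, and fix positive numbers $\bar L_{ij}=\bar L_{ji}$, $i\neq j$.*

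(a) *If they are all equal, then for every problem* (P) *with $L_{ij}\le\bar L_{ij}$, all accumulation points of the hybrid method are stationary.*

(b) *Otherwise, there is a quadratic problem* (P) *with $L_{ij}\le\bar L_{ij}$ and a starting point from which the method converges to a nonstationary point. If the $d_{ij}$ satisfy the triangle inequality, the problem can be taken convex.*

*Proof* (a) By (3), the moved masses $t_k$ tend to zero. Suppose that $\bar{\mathbf x}$ is a nonstationary accumulation point. Since all $d_{ij}$ are equal, the partner maximizes $t(j,i)$. Comparing with a pair that violates stationarity at $\bar{\mathbf x}$, we find $c,\varrho>0$ such that $t_k\ge\min\{c,w_j\}$ whenever $\|\mathbf x^k-\bar{\mathbf x}\|_1<\varrho$.

Let $h=\min\{c/2,\varrho/(4n)\}$. Choose $k_0$ with $\|\mathbf x^{k_0}-\bar{\mathbf x}\|_1<\varrho/2$ and $t_k\le h$ for all $k\ge k_0$. While the iterates remain in the ball, every move empties an anchor of mass at most $h$. Coordinates of larger mass lose nothing, so $\|\mathbf x^k-\mathbf x^{k_0}\|_1\le2nh\le\varrho/2$, and the ball is never left. But moves that empty the anchor cannot decrease the smallest positive mass. This contradicts $t_k\to0$.

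(b) After renumbering, $d_{12}>d_{13}$. Choose $\theta\in(d_{13}/d_{12},1)$. Put $D_{ij}=\theta d_{ij}^2$ or, if the triangle inequality holds, $D_{ij}=\theta(d_{1i}-d_{1j})^2$. With $\mathbf w$ in the unit simplex as in Example 3.1, let $f=-\frac14\mathbf w^T\mathbf D\mathbf w+\mathbf c^T\mathbf w$. Then $L_{ij}=D_{ij}\le\bar L_{ij}$, and in the second case $f$ is convex on the simplex.

Choose $\mathbf c$ so that the levels at $\mathbf w=\mathbf e_2$ are $(0,0,-1,1,\dots,1)$. At $\mathbf w=h\mathbf e_1+(1-h)\mathbf e_2$ with $h>0$ small, we have $G_1-G_2=\theta\bar L_{12}h$, so the anchor is 1. The score of 2 is $\theta d_{12}h$, that of 3 is at most $d_{13}h$, and the others are negative. Thus $h$ is replaced by $(1-\theta)h$, and the limit $\mathbf e_2$ is nonstationary. □

## 5 Failure on an Open Set of SVM Training Problems

In this section $\bar L_{ij}=L_{ij}$. The construction uses $N$ copies of a ring of $s$ coordinates. In each copy a mass travels around the ring, leaving a small fraction of itself behind at every stage. These remainders are then moved to coordinates far below the ring. Together, the $N$ moves of the remainders rebuild the slope that drives the traveling masses. The main task is to make this motion attracting, so that it survives perturbation of the data.

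The construction depends on a sufficiently large integer $r$. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $r\to\infty$ and are uniform in all other parameters. The index $k$ now counts stages.

### 5.1 A Traveling Profile

Let $s=20r^3$, $H=0.7s$ and $\nu=2r+2$. Define

$$P(\zeta)=(1+\beta\zeta)^2\big(1+\tfrac34\zeta^2\big)^r,\qquad\beta=\tfrac34-\tfrac\eta2,$$

where $\eta\in(0,1)$ solves $2\eta P(1)=H$. A solution exists by continuity, and $\eta=O(s(4/7)^r)$. Put

$$\lambda=1-\eta,\qquad v=\eta/\lambda,\qquad\varepsilon=10\eta,\qquad\tau=\tfrac15\beta^2(3/4)^r.$$

Then

$$\varepsilon=o(s^{-6}),\qquad\varepsilon=o(\tau),\qquad\tau=o(1).\tag{4}$$

For $p\in\mathbb Z_s$, let $\ell_p=H-10r$ if $p$ is even and $\ell_p=H-20r$ if $p$ is odd. The map $\pi(p)=p+\ell_p$ is a permutation of $\mathbb Z_s$ that preserves parity. Define the polynomials

$$W_p=\frac{H-\ell_p+1/2}{H}\sum_{i=\ell_p-3r}^{\ell_p}\zeta^i,\qquad R_p=1+\tfrac{37}{70}\zeta^{0.8s}-\tfrac1{10}\zeta^{s-\nu}+\zeta W_p-W_{p+1},\qquad B_p=PR_p.$$

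A second subscript denotes a coefficient. Thus $B_p$ has degree $s$, with $B_{p,0}=1$, $B_{p,1}=\lambda+\frac12$, $B_{p,s-1}=O(1)$ and $B_{p,s}=-\tau/2$. The terms involving $W$ cancel in $\sum_iR_{k+i,i}$, which therefore equals $10/7=s/H$. Hence

$$2\eta\sum_iB_{k+i,i}=s\quad\text{for every }k.\tag{5}$$

The *drop* of a vector $\mathbf g\in\mathbb R^{\mathbb Z_s}$ at $p$ is $g_p-g_{p+1}$. Define $\mathbf g^k$ by $g^k_k=0$ and by letting its drop at $p=k+j$ be

$$\delta_{p,j}=\begin{cases}2\lambda,&j=0,\\ 1/\lambda-2vB_{p,j+1},&1\le j\le s-3,\\ 1-2vB_{p,s-1},&j=s-2,\\ -2vB_{p,s},&j=s-1.\end{cases}\tag{6}$$

By (5), these drops sum to $2\lambda+1+(\eta(2\lambda+3)-3)/\lambda=0$. So $\mathbf g^k$ is well defined, and it is $s$-periodic in $k$.

**Lemma 5.1** *We have $g^k_{k+1}=-2\lambda$, $g^k_{k-1}=\tau v$ and $g^k_{k-2}=1+o(1)$. For $i\in\{0,1,2\}$,*

$$g^k_{\pi(k-i)}=i-\tfrac32+o(1),$$

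*and $g^k_q\ge3$ for $q\in\{\pi(k-i)\pm1,\ \pi^2(k-i),\ \pi^{-1}(k-i)\}$.*

*Proof* The first three values follow directly from (6). For $\nu\le j<0.8s$, summing the drops and telescoping the terms involving $W$ gives

$$g^k_{k+j}=H-j-1-\omega+o(1),$$

where $\omega$ is the coefficient of $\zeta^j$ in $2\eta PW_{k+j}$. Write $\ell=\ell_{k+j}$. If $\ell-2\le j\le\ell$, then $\omega=H-\ell+\frac12$. If $|j-\ell|>3r$, then $\omega=0$.

The index $\pi(k-i)$ has $j=\ell-i$, which gives its stated value. The indices $\pi(k-i)\pm1$ have the opposite parity, so $\omega=0$ and their values are at least $10r-3$. The remaining two indices have $j=0.4s+O(r)$ and $j=0.3s+O(r)$, so their values exceed $s/4$. □

Define vectors $\mathbf m_p\in\mathbb R^{\mathbb Z_s}$, $p\in\mathbb Z_s$, by

$$v\,\mathbf m_{k-1}=\lambda\mathbf g^{k+1}-\mathbf g^k-\lambda(\mathbf e_{k+1}-\mathbf e_k).\tag{7}$$

Consider the following linear recursion for $(\mathbf G^k,a_k,b_k)$, where $\mathbf G^k\in\mathbb R^{\mathbb Z_s}$ is taken modulo constants:

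$$\begin{aligned}t_k&=\tfrac12(G^k_k-G^k_{k+1}),&\mathbf G^{k+1}&=\mathbf G^k+t_k(\mathbf e_{k+1}-\mathbf e_k)+b_k\mathbf m_{k-1},\\ a_{k+1}&=t_k,&b_{k+1}&=a_k-t_k.\end{aligned}\tag{8}$$

By (7), $\lambda^k(\mathbf g^k,1,v)$ is a solution. The next lemma shows that it dominates all others.

**Lemma 5.2** *Let $\mu=(2/3)^{1/s}$, so that $\sqrt3/2<\mu<\lambda$. For fixed $r$, every solution of* (8) *has the form $\phi\,\lambda^k(\mathbf g^k,1,v)+O(\mu^k)$ as $k\to\infty$. The number $\phi$ depends linearly on the initial state.*

*Proof* For $0\le j<s$, let $\kappa_{p,j}$ be the drop of $\mathbf m_{p-j-2}$ at $p$. With $\delta_{p,s}:=0$, equation (7) gives

$$v\kappa_{p,j}=\lambda\delta_{p,j}-\delta_{p,j+1}-\lambda\,[\,j\in\{0,s-2\}\,],$$

where brackets denote an indicator. Substituting (6), and using $B_{p,1}=\lambda+\frac12$ when $j=0$, we obtain $\kappa_{p,j}=2B_{p,j+2}-2\lambda B_{p,j+1}-[\,j\le s-4\,]$. Equivalently,

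$$2+\zeta+\dots+\zeta^{s-2}+\sum_{j=0}^{s-1}\kappa_{p,j}\zeta^{j+2}=2R_p(\zeta)P(\zeta)(1-\lambda\zeta).\tag{9}$$

Let $k\ge s$. The drop at $k$ was reset to zero by the term $t_{k-s}$ in (8). Adding its subsequent increments gives

$$2t_k=t_{k-1}+t_{k-s+1}+\sum_{j=0}^{s-1}\kappa_{k,j}b_{k-1-j}.$$

Now $t_{k-1}-t_k=b_{k+1}$ and $t_{k-s+1}-t_k=b_{k+1}+\dots+b_{k-s+3}$. Let $\zeta$ act on sequences as the unit delay, and put $\psi=P(\zeta)(1-\lambda\zeta)b$. By (9), the last equation becomes $\sum_iR_{k,i}\psi_{k+1-i}=0$.

We have $R_{k,0}=1$ and $\sum_{i\ge1}|R_{k,i}|\le44/70+O(1/r)<2/3$. Hence $\psi_k=O(\mu^k)$. The recurrence expressing $b$ through $\psi$ has the simple characteristic root $\lambda$, and its other roots have modulus at most $\sqrt3/2$. Therefore $b_k=\phi v\lambda^k+O(\mu^k)$, with $\phi$ linear in the initial state.

After subtracting $\phi\lambda^k(\mathbf g^k,1,v)$, we may assume $b_k=O(\mu^k)$. Then $t_k=c+O(\mu^k)$ for some $c$. Adding increments as above, the drop of $\mathbf G^k$ at $k+j$ equals $2c$ for $j=0$, $c$ for $1\le j\le s-2$, and $0$ for $j=s-1$, each up to $O(\mu^k)$. The drops sum to zero, so $c=0$. □

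### 5.2 The Quadratic Problem

Coordinates are pairs (type, cell), with cells $c=1,\dots,N$. There are $2s+4$ types:

- the *layers* $p\in\mathbb Z_s$, whose coordinates are called *sites*;
- the *outlet* types $p'$, $p\in\mathbb Z_s$, where $(p',c)$ is called the outlet of the site $(\pi(p),c)$;
- four types $\mathsf t,\mathsf t',\mathsf f_1,\mathsf f_2$, used to start the motion.

The types $\mathsf f_1,\mathsf f_2$ have label $+1$, and all others have label $-1$. We study

$$\min\Big\{\tfrac12\mathbf x^T\mathbf Q'\mathbf x-\Omega\,\mathbf y^T\mathbf x:\ \mathbf 1^T\mathbf x=0,\ 0\le y_ix_i\le1/\lambda\Big\}\tag{10}$$

for large $\Omega$ and symmetric $\mathbf Q'$ close to

$$\mathbf Q=\mathbf Q^\perp\otimes(\mathbf I-\mathbf J)+\mathbf Q^\parallel\otimes\mathbf J,\qquad\mathbf J=\tfrac1N\mathbf 1\mathbf 1^T.$$

The matrices $\mathbf Q^\perp$ and $\mathbf Q^\parallel$ are symmetric, are indexed by types, and do not depend on $N$. For large $N$, the first determines the numbers $d_{ij}$, while the second governs averages over cells.

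**The matrix $\mathbf Q^\perp$.** Its diagonal entries are $1$ for layers 0 and 1, and $1-\varepsilon$ for all other types. Set $Q^\perp_{p,p'}=1-10\varepsilon$. Call layer $p$ *adjacent* to $p\pm1$, $\pi(p)$ and $\pi^{-1}(p)$. For the following pairs, choose the off-diagonal entry to give the indicated value.

| Pair of types $\{a,b\}$ | $Q^\perp_{aa}+Q^\perp_{bb}-2Q^\perp_{ab}$ |
|---|---|
| adjacent layers | $2$ |
| $\{\pi(p),p'\}$ and $\{\mathsf t,\mathsf t'\}$ | $2-\varepsilon/2$ |
| $\{\mathsf f_1,-1\}$ and $\{\mathsf f_2,\mathsf t\}$ | $2-3\varepsilon/4$ |

All other entries are zero. Each row has at most six entries from the table, each of modulus at most $\varepsilon$. Thus $\mathbf Q^\perp$ is strictly diagonally dominant, and hence positive definite.

**The matrix $\mathbf Q^\parallel$.** Its block on the layers and $\mathsf t$ is the identity, and its block on the outlet types and $\mathsf t'$ is $\Gamma\mathbf I$. Restricted to the layers, column $p'$ is $\mathbf e_p+\mathbf m_p$ and column $\mathsf t'$ is $\lambda\tau v\,\mathbf e_{-1}$. The other entries between negative types are zero. Choose $\Gamma$ so large that the resulting block $\mathbf A$ on the negative types is positive definite.

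For a number $\Theta$, define a vector $\mathbf h$ on the negative types by

$$\mathbf h|_{\mathbb Z_s}=\mathbf g^0+(1-\tau v)\mathbf e_{-1}-\mathbf e_0,\qquad h_{\mathsf t}=\tfrac12,\qquad h_{\mathsf t'}=-\Theta,\qquad h_{p'}=-2\Theta.$$

On the negative types, column $\mathsf f_1$ is $\mathbf A(\mathbf e_{-1}+\mathbf e_{\mathsf t})-\lambda\mathbf h$ and column $\mathsf f_2$ is zero. The block on $\mathsf f_1,\mathsf f_2$ is a multiple of the identity, large enough that $\mathbf Q^\parallel\succ0$. Then $\mathbf Q\succ0$.

Let $\hat{\mathbf x}$ be the point at which the coordinates of types $-1$ and $\mathsf t$ have mass $1/\lambda$ and all others are empty. For $\mathbf Q'=\mathbf Q$, the levels of the negative types at $\hat{\mathbf x}$ are $\mathbf h-\Omega\mathbf 1$. We omit the common term $-\Omega$ from now on.

Call two sites *neighbors* if they lie in adjacent layers of the same cell, or if both lie in the union of layers 0 and 1. Neighbors have $d_{ij}=\sqrt2$ exactly.

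**Lemma 5.3** *If first $\Theta$ and then $N$ are chosen large enough, the following hold for $\mathbf Q'=\mathbf Q$.*

(a) *At every feasible point where the positive coordinates are empty, the sites and the type $\mathsf t$ are more than 5 above the type $\mathsf t'$, which is more than 5 above the outlets.*

(b) *The value $\rho_j$ of $d_{ij}$ between a site $j$ and its outlet satisfies $1<\rho_j<\sqrt2\lambda$. Every other coordinate $i$ that is not a neighbor of $j$ has $d_{ij}<\rho_j$.*

(c) *For $j=(\mathsf f_1,c),(\mathsf f_2,c),(\mathsf t,c)$, the unique maximizer of $d_{ij}$ is $i=(-1,c),(\mathsf t,c),(\mathsf t',c)$, respectively.*

*Proof* The absolute row sums of the block of $\mathbf Q$ on negative coordinates are bounded independently of $\Theta$ and $N$. At the points in (a), the levels therefore differ from $\mathbf h$ by a bounded amount, which proves (a).

As $N\to\infty$, the entries of $\mathbf Q-\mathbf Q^\perp\otimes\mathbf I$ tend uniformly to zero. So $d_{ij}^2$ tends to the value in the table for the listed pairs within a cell. For all other pairs that are not neighbors, its limit is at most $2-\varepsilon$. Since $2-\varepsilon/2=2-5\eta<2\lambda^2$, parts (b) and (c) follow. □

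Fix such $\Theta$ and $N$. Let $\mathbf M$ be the matrix with columns $\mathbf m_p$. By construction,

$$\mathbf Q_{\rm sites,sites}=\mathbf I+\mathbf E_1\otimes(\mathbf I-\mathbf J),\qquad\mathbf Q_{\rm sites,outlets}=\mathbf I+\mathbf M\otimes\mathbf J+\mathbf E_2\otimes(\mathbf I-\mathbf J),\tag{11}$$

where $\mathbf E_1$ and $\mathbf E_2$ have absolute row and column sums $O(\varepsilon)$.

### 5.3 The Moves of the Method

We first study a *reduced process*, whose state consists of the site masses and the site levels modulo a common constant. Its anchor $j$ is a highest occupied site. The candidate partners are:

- the neighbors of $j$, with the room omitted from (1);
- the outlet of $j$, with $t(j,i)=w_j$.

A candidate of highest score is chosen. This process is positively homogeneous in the state and does not involve $\Omega$.

At the start of stage $k$, the state is $X=(\mathbf G,\mathbf a,\mathbf b)$. Here $\mathbf a,\mathbf b\in\mathbb R^N$ are the masses in layers $k$ and $k-1$, and the other layers are empty. Put $k^*=\pi(k-1)$. The stage is *regular* if it consists of the following three phases, with the cells taken in any order within each phase.

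1. Every site $(k-1,c)$ passes all its mass to $(k^*,c)$.
2. Every site $(k,c)$ makes a free move to $(k+1,\sigma(c))$. Here $\sigma$ is a permutation, equal to the identity unless $k\equiv0\pmod s$.
3. Every site $(k^*,c)$ passes all its mass to its outlet $((k-1)',c)$.

The $N$ directions of phase 2 are mutually $\mathbf Q$-orthogonal. For $k\not\equiv0$, this holds because the quadratic forms of $\mathbf Q^\perp$ and $\mathbf Q^\parallel$ both equal 2 at $\mathbf e_{k+1}-\mathbf e_k$. For $k\equiv0$, it holds because the block of $\mathbf Q$ on layers 0 and 1 is the identity. So when $\mathbf Q'=\mathbf Q$, the masses moved in phase 2 are

$$t_c=\tfrac12\big(G_{k,c}-G_{k+1,\sigma(c)}\big),\tag{12}$$

with the levels taken after phase 1. By (11) and (12), *the averages over cells obey* (8) *in every regular stage*.

Let $X^k$ be the state equal to $\lambda^k(\mathbf g^k,1,v)$ in every cell.

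**Lemma 5.4** *If $(X,\mathbf Q')$ is close enough to $(X^k,\mathbf Q)$, every run of the reduced process from $X$ begins with a regular stage. For $(X^k,\mathbf Q)$ itself, the stage ends at $X^{k+1}$.*

*Proof* Take $\mathbf Q'=\mathbf Q$ and, by homogeneity, the state $(\mathbf g^k,1,v)$. We use Lemma 5.1 throughout. By (11), the level of a site changes in phases 1 and 2 by the change in its own mass, up to total errors $O(\varepsilon v)$ and $O(\varepsilon)$, respectively.

*Phase 1.* The occupied sites of layer $k-1$ have level $\tau v+O(\varepsilon v)$. Those of layers $k$ and $k^*$ have levels $O(\varepsilon v)$ and $-\frac12+o(1)$. By (4), the anchor is some $(k-1,c)$. The move to $(k^*,c)$ empties it and has score $\sqrt2v$. Every other neighbor is at most $(1+o(1))v$ lower than the anchor, so its score is at most $(1+o(1))v/\sqrt2$. The outlet has score $\rho_jv<\sqrt2v$.

*Phase 2.* The sites of layer $k$ that have not moved have level $o(1)$, and all other occupied sites have level at most $-\frac12+o(1)$. So one of the former is the anchor. An empty neighbor in layer $k+1$ is exactly $2\lambda$ lower. The move to it is free and has score $\sqrt2\lambda>\rho_j$. Every other neighbor is at most $\frac32+o(1)$ lower, and has a smaller score.

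*Phase 3.* Suppose that a fraction $\vartheta$ of the cells has completed this phase. By (7) and (11), the levels in every cell are

$$(1-\vartheta)\big(\mathbf g^k+\lambda(\mathbf e_{k+1}-\mathbf e_k)\big)+\vartheta\lambda\mathbf g^{k+1}+O(v).$$

Levels within a layer differ by at most $(1+o(1))v$. Up to $o(1)$, we have:

| Layers | Level |
|---|---|
| $k,\ k+1$ | $\vartheta-1$ |
| $k^*$ | $\vartheta-\frac12$ |
| $k-1$ | $\vartheta$ |
| $k^*\pm1,\ \pi(k^*)$ | at least $3$ |

Thus the anchor lies in layer $k^*$, and all adjacent layers are higher. A neighbor in the same layer has score at most $(1+o(1))v/\sqrt2$. The outlet has score $\rho_jv>v$ and is selected.

The final state is $X^{k+1}$ by (7). All comparisons that exclude an irregular move are strict, and they hold for each of the finitely many orders and permutations. They therefore persist for nearby $(X,\mathbf Q')$. □

**Lemma 5.5** *There is $\Omega_0$ such that the following holds for $\Omega\ge\Omega_0$ and $\mathbf Q'$ near $\mathbf Q$. After $4N$ iterations of the hybrid method on* (10) *from $\mathbf x^0=\mathbf 0$, only the types $0$, $-1$ and $\mathsf t'$ are occupied, the last with mass $1/\lambda$. The state of the sites tends to $X^0$ as $\mathbf Q'\to\mathbf Q$, uniformly in $\Omega$ and in the breaking of ties.*

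*Proof* Let $\mathbf Q'=\mathbf Q$. Initially, only the positive coordinates are occupied. For large $\Omega$ they are more than 5 above all negative coordinates on the entire feasible set. By Lemma 5.3(c), the first $2N$ moves empty them and lead to $\hat{\mathbf x}$.

Layer $-1$ now has level 1, layer 0 has level $-1$, and type $\mathsf t$ has level $\frac12$. As in phase 2 above, each $(-1,c)$ moves mass 1 to $(0,c)$. Indeed, this move has score $\sqrt2>\rho_j/\lambda$, and the other neighbors are at most $\frac32+o(1)$ lower than the anchor. The site levels become $\mathbf g^0-\tau v\,\mathbf e_{-1}$, with masses 1 and $v$ in layers 0 and $-1$.

The coordinates of type $\mathsf t$ are next, since each keeps level $\frac12+O(\varepsilon)$ until it moves. By Lemma 5.3, each passes all its mass to $(\mathsf t',c)$. These moves add $\tau v\,\mathbf e_{-1}$ to the site levels, which gives $X^0$.

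Apart from the order of the moves within these three groups, all choices are decided by strict inequalities. The amounts moved do not depend on $\Omega$. The claim for nearby $\mathbf Q'$ follows by continuity. □

### 5.4 Stability

Lemma 5.2 controls the averages over cells, so it remains to control the differences between cells. A tilde denotes subtraction of the average in each layer. With Euclidean norms, set

$$Z(X)=\|\tilde{\mathbf G}\|+s^{-3}\big(\|\tilde{\mathbf a}\|+\|\tilde{\mathbf b}\|\big).$$

The next proof uses the energy estimate familiar from distributed averaging [15]. The additional point is that in stage 0 the selection rule itself matches high sites with low sites.

**Lemma 5.6** *If a run of the reduced process with $\mathbf Q'=\mathbf Q$ goes from $X$ to $X^+$ by the regular stages $0,\dots,s-1$, then*

$$Z(X^+)\le\Big(1-\frac1{5s^2}\Big)Z(X).$$

*Proof* Let $\Pi_k$ be the orthogonal projection that replaces the entries $(k,c)$ and $(k+1,\sigma(c))$ by their average, for every $c$. By (11), phase 1 changes layers $k$ and $k+1$ by $O(\varepsilon\|\tilde{\mathbf b}\|)$. The effects of phases 1 and 3 on $\tilde{\mathbf G}$ cancel up to the same error. By (12), stage $k$ therefore maps $\tilde{\mathbf G}$ to

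$$\Pi_k\tilde{\mathbf G}+O\big(\varepsilon(\|\tilde{\mathbf G}\|+\|\tilde{\mathbf b}\|)\big).$$

The new $\mathbf a$ is a permutation of $\mathbf t$, and the new $\mathbf b$ is $\mathbf a-\mathbf t$. Write $Z=Z(X)$. Induction and (4) give $\|\tilde{\mathbf G}\|,\|\tilde{\mathbf t}\|\le2Z$ and $\|\tilde{\mathbf b}\|\le2s^3Z$ in all $s$ stages. At the end, $\|\tilde{\mathbf a}\|+\|\tilde{\mathbf b}\|\le6Z$.

Let $Y^0$ be the initial $\tilde{\mathbf G}$, with layers 0 and 1 replaced by their values after phase 1 of stage 0. Put $Y^{k+1}=\Pi_kY^k$. Then

$$\|Y^0\|\le(1+O(\varepsilon s^3))Z,\qquad Z(X^+)\le\|Y^s\|+\big(6s^{-3}+O(\varepsilon s^4)\big)Z.\tag{13}$$

Let $\Delta_k=\|Y^{k+1}-Y^k\|$. In phase 2 of stage 0, the anchors come in decreasing order of level, and each selects a lowest unused site of layer 1. The two matched sequences are oppositely ordered, so Chebyshev's sum inequality gives $\sum_cY^0_{0,c}Y^0_{1,\sigma(c)}\le0$. Hence

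$$2\Delta_0^2\ge\|Y^0_0\|^2+\|Y^0_1\|^2.$$

In particular, $Y^0_0$, $Y^0_1$ and $Y^1_1$ have norm at most $\sqrt2\Delta_0$. For $1\le k\le s-2$, we have $\|Y^0_{k+1}-Y^k_k\|=\sqrt2\Delta_k$, and $Y^{k+1}_{k+1}$ is the midpoint of these two vectors. Thus every layer satisfies $\|Y^0_p\|\le\sqrt2\sum_k\Delta_k$, and

$$\|Y^0\|^2\le2s^2\sum_k\Delta_k^2=2s^2\big(\|Y^0\|^2-\|Y^s\|^2\big).$$

So $\|Y^s\|\le(1-\frac1{4s^2})\|Y^0\|$. The result follows from (13) and (4). □

**Lemma 5.7** *There are neighborhoods of $X^0$ and of $\mathbf Q$ for which every run of the reduced process consists of infinitely many regular stages.*

*Proof* Fix a norm on the states. Let $\phi(X)$ be the functional of Lemma 5.2, applied to the averages of $X$, so that $\phi(X^0)=1$. By (4), $\lambda^s>1-\frac1{5s^2}$. Lemmas 5.2 and 5.6 therefore give an integer $m$ with the following property. If $\phi(X)=1$ and a run with matrix $\mathbf Q$ reaches $X^+$ by $ms$ regular stages, then

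$$\phi(X^+)=\lambda^{ms},\qquad\|\lambda^{-ms}X^+-X^0\|\le\tfrac12\|X-X^0\|.\tag{14}$$

For $\varrho>0$, define a compact set and an open cone by

$$\mathcal B=\{X:\phi(X)=1,\ \|X-X^0\|\le\varrho\},\qquad\mathcal C=\{X:\|X-\phi(X)X^0\|<\varrho\,\phi(X)\}.$$

By Lemma 5.4 and continuity, we can choose $\varrho$ so that all runs from $\mathcal B$ begin with $ms$ regular stages, for all $\mathbf Q'$ near $\mathbf Q$.

We claim that these runs end in $\mathcal C$ when $\mathbf Q'$ is close enough to $\mathbf Q$. Otherwise there are matrices tending to $\mathbf Q$, and corresponding runs from $\mathcal B$ that end outside $\mathcal C$. Passing to a subsequence, we may assume that their initial states converge and that they all use the same sequence of index pairs. The selection of these pairs is expressed by weak inequalities between continuous functions. The limit is therefore a valid run for $\mathbf Q$ that starts in $\mathcal B$ and ends outside $\mathcal C$. This contradicts (14).

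Every point of $\mathcal C$ is a positive multiple of a point of $\mathcal B$. By homogeneity, every run from $\mathcal C$ returns to $\mathcal C$ after $ms$ regular stages, and so continues forever. □

### 5.5 The Main Result

**Theorem 5.1** *There exist $n$ and labels $\mathbf y\in\{\pm1\}^n$ with the following property. For every $C>0$ and $\gamma>0$, there is a nonempty open set of training sets $(\mathbf z_1,\dots,\mathbf z_n)\in(\mathbb R^n)^n$ on which problem* (2) *is strictly convex and the hybrid method, with $\bar L_{ij}=L_{ij}$ and $\mathbf x^0=\mathbf 0$, converges to a nonoptimal point. This holds however ties are broken.*

*Proof* We first treat (10), with $\Omega\ge\Omega_0$ and $\mathbf Q'$ in a small neighborhood of $\mathbf Q$ that does not depend on $\Omega$. By Lemmas 5.5 and 5.7, the reduced process started after iteration $4N$ performs regular stages forever.

For $\mathbf Q'=\mathbf Q$, each outlet receives total mass at most $v/(1-\lambda^s)=O(1/s)$, and the total site mass tends to zero. So at some fixed stage both the mass of each outlet and the total site mass are below $1/10$. The same is true for nearby $\mathbf Q'$. From then on the outlets can receive only what is left on the sites. Hence no outlet ever holds more than $1/5$.

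We next check that the hybrid method follows the reduced process.

- By Lemma 5.3(a), its anchor is a highest occupied site, and the first term in (1) does not limit a move to an outlet.
- Each best move of the reduced process goes to an empty site or to an outlet with enough room. Its true score thus equals its reduced score, which is at least $\rho_jw_j$.
- Restoring the room in (1) can only lower the scores of the other candidates.
- By Lemma 5.3(b), all remaining coordinates have score below $\rho_jw_j$.

The inequalities of Lemma 5.3 are strict, so these statements also hold for $\mathbf Q'$ near $\mathbf Q$.

By (3), the scores tend to zero. Each score is at least the mass of the anchor, and every site occupied at the start of a stage is an anchor in that stage. Thus the site masses tend to zero. All other masses are eventually monotone, so the iterates converge. At the limit, type $\mathsf t'$ is occupied and lies at least 5 above the outlets, which have positive room. The limit is not optimal.

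It remains to realize (10) by a Gaussian kernel. Write $Q_{ij}=\mathbf q_i^T\mathbf q_j$ with $\mathbf q_i\in\mathbb R^n$, and let $D_{ij}=\|\mathbf q_i-\mathbf q_j\|^2$. For $\xi>0$ and a training set with kernel matrix $\mathbf K$, put

$$D'_{ij}=\frac{1-K_{ij}}{\gamma\xi},\qquad\mathbf Q'=\mathbf Q-\tfrac12(\mathbf D'-\mathbf D).$$

When $\mathbf 1^T\mathbf x=0$, we have $\mathbf x^T\mathbf Q\mathbf x=-\frac12\mathbf x^T\mathbf D\mathbf x$, and hence $\mathbf x^T\mathbf K\mathbf x=2\gamma\xi\,\mathbf x^T\mathbf Q'\mathbf x$. Dividing the variables by $\lambda C$ thus turns (2) into a positive multiple of (10), with $\Omega=1/(2\gamma\xi\lambda C)$.

For $\mathbf z_i=\sqrt\xi\,\mathbf q_i$, we have $\mathbf Q'\to\mathbf Q$ and $\Omega\to\infty$ as $\xi\to0$. Fix a small $\xi$. Since $\mathbf Q'$ depends continuously on the training points, the first part of the proof applies to all nearby training sets. Their points are distinct, so $\mathbf K\succ0$. □

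*Remark 5.1* The method therefore fails with positive probability on samples of size $n$ from any distribution whose two classes have everywhere positive densities on $\mathbb R^n$. At the limit, all $sN$ sites lie at a bound and have equal partial derivatives. In Example 3.1 such a degeneracy was built into the data. Here the method produces it from every training set in the open set.

*Remark 5.2* Theorem 5.1 concerns exact arithmetic. The value of $n$ given by the proof is extremely large, and the limiting violation of optimality in the scale of (2) is small. The theorem rules out a generic convergence guarantee. It does not say that failure is frequent in practice.

## 6 A Convergent Modification

In all the examples above, the small mass of the anchor caps the scores of the partners with a large violation. This suggests deleting $w_j$ from the score while keeping it in the step. The *modified method* replaces step (b) by

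$$i\in\operatorname*{argmax}_{i\ne j}\ d_{ij}\min\Big\{\frac{G_j-G_i}{\bar L_{ij}},\ x_i-l_i\Big\}.\tag{15}$$

This is the score that [6] uses when there are no upper bounds. The following proof is a quantitative form of Lin's counting argument [2]. We write $\bar L_{\min}$ and $\bar L_{\max}$ for the extreme values of the $\bar L_{ij}$.

**Theorem 6.1** *For every problem* (P), *convex or not, the modified method satisfies $S_2(\mathbf x^k)\to0$, so its accumulation points are stationary. Moreover, for every $m\ge1$,*

$$\min_{0\le k<mn}S_2(\mathbf x^k)^2\le\frac{\bar L_{\max}}{\bar L_{\min}}\max\Big\{2,\frac{12L}{\bar L_{\min}}\Big\}\frac{f(\mathbf x^0)-f^*}{m},$$

*where $f^*$ is the optimal value.*

*Proof* Consider $n$ consecutive iterations at which $S_2\ge S>0$. Put $S'=S(\bar L_{\min}/\bar L_{\max})^{1/2}$ and $\delta=S'\bar L_{\min}^{1/2}$. The receiving coordinate of a pair attaining $S_2$ shows that the maximum in (15) is at least $S'$. Thus every move has $G_j-G_i\ge\delta$.

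By (3), a move that does not empty its anchor decreases $f$ by at least $S'^2/2$. If the total mass moved is at least $\delta/(6L)$, then $f$ decreases by at least $\delta^2/(12L)$. We show that one of these two cases occurs.

Otherwise every anchor is emptied, and every level differs by less than $\delta/4$ from its value $G^0_i$ at the start of the block. Let $M_k$ be the largest $G^0_i$ among the coordinates occupied at iteration $k$. The anchor and the partner satisfy

$$G^0_j>M_k-\delta/2,\qquad G^0_i<G^0_j-\delta/2\le M_k-\delta/2.$$

Hence $M_k$ is nonincreasing, and an anchor cannot be a partner later in the block. The $n$ anchors and the last partner are then $n+1$ distinct coordinates, which is impossible.

The block therefore decreases $f$ by at least $\min\{S'^2/2,\delta^2/(12L)\}$. Summing over $m$ blocks gives the stated bound. The same estimate shows that $\min_{k\le i<k+n}S_2(\mathbf x^i)\to0$. Since the steps tend to zero and $S_2$ is uniformly continuous, $S_2(\mathbf x^k)\to0$. □

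## 7 Conclusions

The hybrid method combines the first index of one convergent rule with the score of another, and the combination does not converge. It is safe for all objectives only when its Lipschitz bounds carry no information about individual pairs. With exact constants it fails on an open set of Gaussian kernel SVM problems. The rule (15) removes the defect at no extra cost.

Two questions remain. What is the smallest number of variables for which the failure survives perturbation of the data? And can it occur on an open set of training sets in a low-dimensional input space, such as the plane?
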